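\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\qed}{\mbox{\bf Q.E.D.}}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Learning the Metric of Local Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The data can find their own best metric. We estimate a density $f$ at one point from $n$ independent observations, assuming that near the point the Hessian is bounded and its spectrum avoids an interval on one side of zero. The Hessian may be indefinite or singular, and its eigenvectors are unrestricted. We pose a finite sample version of the problem of the optimal metric. At each individual density that meets the assumptions with some margin, its value gives, up to constants, the local minimax risk over all estimators. The uniform kernel estimator, on an ellipsoid selected from the sample, attains that risk with no logarithmic loss and supplies its own confidence interval. The selection can also be made to come arbitrarily close to the asymptotic constant of the best metric for a known nonsingular Hessian. Cones and degenerate saddles, which the classical theorem excludes, receive their exact local rates.
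\end{abstract}

\section{Introduction}

An estimate of a density at a point is a count divided by a volume, and the shape of the volume has to be chosen. In $p$ dimensions this is the choice of a metric.

Rodr\'{\i}guez \cite[Theorems 9 and 11]{rod} made this choice for a statistician who knows the Hessian $H$ of $f$ at the point $z$. If $H$ is definite, the best neighborhoods are the level sets of its quadratic form, and the mean square error (MSE) is asymptotic to a constant times
\begin{equation}\label{eq:old}
\left(f(z)\,|\det H|^{1/2}/n\right)^{4/(p+4)} .
\end{equation}
If $H$ is indefinite, a suitable metric cancels the leading bias and the constant is zero. The theorem has three limits. The Hessian must be known. It must be nonsingular. And the metric is shown to be best only among estimators of kernel or nearest neighbor type, and only as $n\to\infty$.

This paper removes the three limits. In short,
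\begin{center}
{\em a learned ellipsoid is, up to a constant, as good as any estimator.}
\end{center}
More precisely, we replace the asymptotic optimization over metrics by a finite sample one, with value $\eps_n(f)$. Theorem~\ref{th:main} shows that $\eps_n(f)^2$ is the order of the local minimax risk at the single density $f$, and that an ellipsoid chosen from the data attains it. This is a statement about each density, saddles and singular points included, and not only about the worst member of a class. Theorem~\ref{th:det} recovers the determinant in (\ref{eq:old}). Theorem~\ref{th:sharp} shows that the learned metric can keep the constant of \cite{rod}, to any prescribed accuracy.

The estimator must be given a window around $z$, bounds for $f$ and $H$ on it, and an interval free of eigenvalues. Every density treated in \cite{rod} has such a window.

\subsection{Earlier Work on the Best Metric}

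The Hessian metric goes back to Fukunaga and Hostetler \cite{fh}. The distinction between definite points and saddles is also in Terrell and Scott \cite{ts}, and faster rates at saddles of smoother regression functions are in \cite{pmn}. These choices use the unknown function. Pilot estimates can replace it asymptotically at a fixed density \cite{wood,abr}, but ideal variable bandwidths cannot be imitated uniformly \cite{dl}.

Goldenshluger and Lepski \cite{gl} select among rotated anisotropic kernels. Their bound carries a logarithm, and it involves the bias of one fixed kernel at neighboring points as well. For index models with an unknown orientation a logarithm is unavoidable \cite{ls,ser}; those models have no spectral gap. Directions that change with the point are learned in \cite{kokot,wm}, for regression functions that vary along a manifold.

The benchmark we use is due to Cai and Low \cite{cl}, who attained it for convex functions of one variable. Theirs is the closest result in kind. For convex functions of several variables, \cite{dms} gives adaptive bands based on diagonal bandwidths. Both papers rely on a bias of known sign, which is not available at a saddle.

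Our substitute for it comes from optimization. Envelopes of Moreau type can turn a nonmonotone gradient into a monotone one \cite{cp,glwm}. We use such an envelope to show that, under a spectral gap, all the good ellipsoids lie inside a multiple of one convex body. The search over metrics is therefore local, and no logarithm appears.

\section{Estimating the Metric from Data}

Take $z=0$. We write $B_r$ for the open ball of radius $r$ about $0$, $\lambda$ for volume, $P$ for the law of one observation and $P_n$ for the empirical measure. The Hessian of $f$ is $H(x)$, its operator norm is $\|H\|$, and $|H|=(H^2)^{1/2}$. Fix numbers with
\[
0<\gamma\le1,\qquad 0\le\tau\le\gamma L/2,\qquad \sqrt{M/n}\le L\le M,
\]
and put $s=8/\gamma$ and $\rho=\gamma/36$, so that $4\rho(1+s)\le1$.

\subsection{The Densities}\label{sec:dens}

\begin{assume}\label{as:gap}
On $B_1$ the density $f$ is of class ${\cal C}^2$, with $f\le M$ and $\|H\|\le L$. For one fixed choice of sign, $\pm H(x)$ has no eigenvalue in $(-\gamma L,-\tau)$ for any $x\in B_1$.
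\end{assume}

Call this class ${\cal G}$. Eigenvalues on the other side of zero may have any size up to $L$, and those of modulus below $\tau$ may change sign. Lower bounds need room to perturb $f$, which the next assumption provides. It implies the first.

\begin{assume}\label{as:room}
On $B_{1/\rho}$ the density $f$ is of class ${\cal C}^2$, $\|H\|\le L/2$, and for one fixed sign $\pm H$ has no eigenvalue in $(-2\gamma L,-\tau/2)$. Also $M/4\le f\le M/2$ on $B_1$, and $P(B_1)\le1/2$.
\end{assume}

Suppose that $f$ is any density that is ${\cal C}^2$ near $z$, with $f(z)>0$ and a Hessian of constant positive rank near $z$. This includes the nonsingular case of \cite{rod}. Let $\xi$ be the smallest nonzero eigenvalue of $|H(z)|$. By continuity, for small $h$ the rescaled density $h^pf(z+hx)$ satisfies Assumption~\ref{as:room} with
\[
M=3h^pf(z),\quad L=4h^{p+2}\|H(z)\|,\quad \gamma=\frac{\xi}{16\|H(z)\|},\quad \tau=0 .
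\]
If $H(z)$ is definite one can take $\gamma=1$, whatever its condition number.

\subsection{The Estimator}

Let ${\cal E}$ be the family of closed ellipsoids centered at $0$ and contained in $\bar B_\rho$. For $E\in{\cal E}$ let $a(E)$ and $b(E)$ be the shortest and longest semi-axes. A {\em copy} of $E$ is a set $A=x+\delta E\subset2E$ with $\delta>0$. Define
\[
\sigma(E)=\sqrt{\frac{M}{n\lambda(E)}},\qquad
\hat d(E)=\inf_{\ell}\ \sup_{A}\ \frac{|P_n(A)-\int_A\ell|}{\lambda(E)},
\]
where $\ell$ runs over affine functions and $A$ over copies of $E$. The first is the noise level. The second measures how far the sample is from looking affine around $E$. The score of $E$ is
\[
\hat T(E)=\hat e(E)+\frac{\hat e(E)^2}{L\,a(E)^2},\qquad
\hat e(E)=\hat d(E)+\sigma(E)+\tau\,b(E)^2 .
\]
The second term of $\hat T$ penalizes thin ellipsoids, which can look flat by lying along the null cone of a saddle.

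Fix $\Lambda\ge2$. Choose, measurably, any $\hat E\in{\cal E}$ with
\begin{equation}\label{eq:select}
\hat T(\hat E)\le\Lambda\inf_{E\in{\cal E}}\hat T(E),
\qquad\mbox{and put}\qquad
\hat f=\frac{P_n(\hat E)}{\lambda(\hat E)} .
\end{equation}
The infimum is positive and $\hat T$ is semialgebraic in the data and the matrix of $E$, so a Borel choice exists. Thus $\hat f$ is the uniform kernel estimator for the norm with unit ball $\hat E$. It does not use the sign in Assumption~\ref{as:gap}.

\section{The Truth at Finite $n$}

Any estimator can be beaten at one density, by a constant guess. Following \cite{cl}, we measure the difficulty of $f$ by its hardest single alternative,
\[
{\cal R}_n(f)=\sup_{g\in{\cal G}}\ \inf_{\tilde f}\ \max_{h\in\{f,g\}}\Ex_h|\tilde f-h(0)|^2 .
\]
The infimum is over all estimators, including those that know $f$ and $g$.

\subsection{The Best Norm for a Given Sample Size}

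Let $\ell_0(x)=f(0)+\nabla f(0)\cdot x$ and
\[
\Phi(x)=|f(x)-\ell_0(x)|+\frac{|\nabla f(x)-\nabla f(0)|^2}{L}+\tau|x|^2 .
\]
Our version of the problem of the optimal metric is
\begin{equation}\label{eq:best}
\eps_n(f)=\inf_{E\in{\cal E}}\left\{\max_E\Phi+\sigma(E)\right\}.
\end{equation}
It makes sense whatever the rank of $H(0)$. Unlike the objective of \cite{rod}, it gives no credit for cancellation between positive and negative parts of the bias.

From now on $c$ and $C$ are positive constants that depend only on $p$, $\gamma$ and, in statements about $\hat E$, on $\Lambda$. Subscripts show any further dependence, and $X\asymp Y$ means $cY\le X\le CY$.

\section{Some Classic Tools}

We use the following known facts; see \cite{schneider} for the first two.

\begin{description}
\item[John.] A convex body $K=-K$ contains a centered ellipsoid $E$ with $K\subset\sqrt p\,E$.
\item[Minkowski.] A convex body $\Sigma$ with centroid $0$ satisfies $-\Sigma\subset p\Sigma$.
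\item[Le Cam] \cite[Chapter 2]{tsy}. If $n\int(g-f)^2/f\le1/2$, every estimator of the value at $0$ has MSE at least $(g(0)-f(0))^2/16$ at $f$ or at $g$.
\item[Local deviations.] Consider a class of sets of VC dimension at most $D$. Suppose that all lie in one set of probability at most $\pi$, and that each has probability at most $\pi'\le\pi$. For $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:vc}
\sup_A|P_n(A)-P(A)|\le C_D\left(\sqrt{\frac{\pi' y}{n}}+\frac yn\right),\qquad y=x+\log\frac{e\pi}{\pi'} .
\end{equation}
This is \cite[Corollary 5.1]{cck} combined with Talagrand's inequality \cite{bous}. Ellipsoids have VC dimension bounded in terms of $p$.
\end{description}

We also need Caffarelli's centered sections \cite{caf}, in the following form.

\begin{lemma}\label{lm:section}
Let $W\ge0$ be convex and continuous on $\bar B_r$, with $W(0)=0$, and let $t>0$. There is $\theta\in\R^p$ such that $\Sigma=\{w\in\bar B_r:W(w)\le t+\theta\cdot w\}$ satisfies $\Sigma/p\subset\Sigma\cap(-\Sigma)$. On $\Sigma$ we have $\theta\cdot w\le pt$ and $W\le(p+1)t$.
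\end{lemma}
{\bf Proof:} The function $\theta\mapsto\int_{B_r}(t+\theta\cdot w-W)_+dw$ tends to infinity with $|\theta|$, because $W<t$ near $0$. The set where $W-\theta\cdot w=t$ is null, by convexity, so the function has gradient $\int_\Sigma w\,dw$. At a minimizer $\Sigma$ has centroid $0$, and Minkowski's theorem gives the inclusion. For $w\in\Sigma$ it follows that $0\le W(-w/p)\le t-\theta\cdot w/p$. This gives both bounds.
\qed

\section{Learning the Optimal Norm}

The main result is the following.

\begin{theorem}\label{th:main}
Let $\hat f$ be given by (\ref{eq:select}).
\begin{enumerate}
\item[(i)] For every $f\in{\cal G}$, $m\ge1$ and $x\ge1$,
\[
\Ex|\hat f-f(0)|^m+\Ex\,\hat T(\hat E)^m\le C_m\,\eps_n(f)^m,
\]
\[
\Pr\left(|\hat f-f(0)|>Cx^{12}\,\hat T(\hat E)\right)\le3e^{-x}.
\]
\item[(ii)] For every $f$ satisfying Assumption~\ref{as:room}, ${\cal R}_n(f)\asymp\eps_n(f)^2$. In particular
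\[
\Ex|\hat f-f(0)|^2\le C\,{\cal R}_n(f).
\]
\end{enumerate}
\end{theorem}

The proof fills the rest of this section. We treat the plus sign in the assumptions. For the minus sign, apply the geometric constructions to $-f$; they do not use positivity. Put
\[
u(x)=\frac{f(x)-\ell_0(x)+\tau|x|^2/2}{2L}.
\]
Then $u$ and $\nabla u$ vanish at $0$, $\|D^2u\|\le1$, and $D^2u$ has no eigenvalue in $(-2/s,0)$. This holds on $B_R$, where $R=1$ under Assumption~\ref{as:gap} and $R=1/\rho$ under Assumption~\ref{as:room}.

\subsection{The Convex Function Behind a Saddle}

\begin{lemma}\label{lm:convex}
Let $\Pi(x)=x+s\nabla u(x)$. There is a ${\cal C}^1$ map $Q:B_R\to B_R$ with $\Pi\circ Q={\rm id}$ on $B_R$ and $Q\circ\Pi={\rm id}$ on $B_{R/(1+s)}$. Writing $x=Q(w)$, the function
\[
v(w)=u(x)+\frac s2|\nabla u(x)|^2
\]
is ${\cal C}^2$, convex and nonnegative, with $v(0)=0$, $\nabla v(w)=\nabla u(x)$, and
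\begin{equation}\label{eq:hessv}
\frac{|D^2u(x)|}{1+s}\le D^2v(w)=D^2u(x)\,(I+sD^2u(x))^{-1}\le|D^2u(x)| .
\end{equation}
On $B_{R/(1+s)}$ we have $v\asymp|u|+|\nabla u|^2$, and for any two points of that ball
\begin{equation}\label{eq:star}
\nabla u(x)\cdot(x'-x)\le u(x')-u(x)+\frac s2|\nabla u(x')-\nabla u(x)|^2 .
\end{equation}
\end{lemma}
{\bf Proof:} Each eigenvalue $\xi$ of $D^2u$ satisfies $1\le|1+s\xi|\le1+s$ and $\xi/(1+s\xi)\ge0$. So $\Pi$ is a local diffeomorphism with $\|(D\Pi)^{-1}\|\le1$.

We invert it by path lifting, as in \cite{john}. For $w\in B_R$ lift the segment from $0$ to $w$, starting at $0$. The lift has length at most $|w|<R$, so it continues to the end. Call its endpoint $Q(w)$. Covering the lift by finitely many neighborhoods on which $\Pi$ is invertible shows that $Q$ is continuous. Hence it is locally an inverse of $\Pi$, and it is ${\cal C}^1$. The map $\Pi$ sends $B_{R/(1+s)}$ into $B_R$. The subset of that ball where $Q\circ\Pi={\rm id}$ is open, closed and contains $0$, so it is the whole ball.

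With $y=\nabla u(x)$ and $w=x+sy$ we have $dv=y\cdot dx+sy\cdot dy=y\cdot dw$. This gives the gradient of $v$, then (\ref{eq:hessv}), and then convexity and $v\ge0$. The convexity inequality $v(\Pi x')\ge v(\Pi x)+\nabla u(x)\cdot(\Pi x'-\Pi x)$ rearranges to (\ref{eq:star}).

Taylor's formula for $v$ at $\Pi(x)$ gives $v(x)\le|u(x)|+s^2|\nabla u(x)|^2$. Conversely, take $w\in B_{R/(1+s)}$, $x=Q(w)$ and $y=\nabla v(w)$. From $0\le v(w-y)\le v(w)-|y|^2/2$ we get $|y|^2\le2v(w)$, and so $|u(x)|\le(1+s)v(w)$. Since $w=x+sy$, Taylor's formula for $u$ at $x$ gives $|u(w)|+|\nabla u(w)|^2\le Cv(w)$.
\qed

\medskip
It follows that on $\bar B_\rho$ the function $\Phi$ is comparable to a {\em convex} function,
\begin{equation}\label{eq:V}
\Phi\asymp V,\qquad V(x)=Lv(x)+\tau|x|^2\le L|x|^2 .
\end{equation}
Define the symmetric convex bodies, of Macbeath type,
\[
K_t=\{x\in\bar B_\rho: V(x)\le t,\ V(-x)\le t\}.
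\]
By convexity $K_t\subset K_{kt}\subset kK_t$ for $k\ge1$. Hence $t^2\lambda(K_t)$ increases continuously from $0$ to $\infty$. Define $\eps$ and $K$ by
\begin{equation}\label{eq:eps}
n\eps^2\lambda(K_\eps)=M,\qquad K=K_\eps .
\end{equation}
We record three facts:
\begin{equation}\label{eq:facts}
\eps\le CL\le CM,\qquad B_{c\sqrt{\eps/L}}\subset K,\qquad \eps\asymp\eps_n(f).
\end{equation}
If $\eps>L$ then $K=\bar B_\rho$, so $\eps\le C\sqrt{M/n}\le CL$. This proves the first fact, and the second follows from it and (\ref{eq:V}). The John ellipsoid of $K$ gives $\eps_n(f)\le C\eps$. Finally, if $E$ has value $t$ in (\ref{eq:best}), then $E\subset K_{Ct}$ and $M\le nt^2\lambda(E)$. So $\eps\le Ct$.

\subsection{Flat on Average Implies Flat}

Let $d(E)$ be defined like $\hat d(E)$, with $P$ in place of $P_n$. At a saddle an average can be small through cancellation. The next lemma shows that the averages over all copies of $E$ cannot cancel at once.

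\begin{lemma}\label{lm:flat}
If $E\in{\cal E}$, $e>0$ and $d(E)+\tau b(E)^2\le e$, then $E\subset K_t$ with
\[
t=C\left(e+\frac{e^2}{La(E)^2}\right).
\]
\end{lemma}
{\bf Proof:} Write $a=a(E)$. Take $\ell$ nearly optimal for $d(E)$ and let $\tilde u=(f-\ell+\tau|x|^2/2)/(2L)$. For every copy $A$ of $E$,
\begin{equation}\label{eq:avg}
\Big|\int_A\tilde u\Big|\le\kappa\lambda(E),\qquad \kappa=Ce/L .
\end{equation}
Since $\tilde u-u$ is affine, $\tilde u$ also satisfies (\ref{eq:star}). Put $\Psi=|\tilde u|+|\nabla\tilde u|^2$. We claim that
\begin{equation}\label{eq:claim}
\max_E\Psi\le C(\kappa+\kappa^2/a^2).
\end{equation}

We start with the weighted maximum device familiar from elliptic estimates. Let $\|\cdot\|_E$ be the norm with unit ball $E$, and let $x_1$ maximize $(2-\|x\|_E)^{2p+2}\Psi(x)$ over $2E$. We may assume that the maximum is positive. Put $\delta=1-\|x_1\|_E/2$ and $\Theta=\Psi(x_1)$. Then
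\begin{equation}\label{eq:weight}
\max_E\Psi\le C\delta^{2p+2}\Theta,\qquad \Psi\le C\Theta\ \mbox{ on } x_1+\delta E\subset 2E .
\end{equation}
Let $h=\min(\sqrt\Theta,\rho)$. Since $\|D^2\tilde u\|\le1$, the bound $\Psi\le C\Theta$ extends to $x_1+\delta E+\bar B_h\subset\bar B_{3\rho}$. Applying (\ref{eq:star}) with $x'=x\pm k$ we obtain
\[
|\nabla\tilde u(x)\cdot k|\le C\Theta\qquad\mbox{for } x\in x_1+\tfrac\delta2E+\bar B_h,\quad k\in\tfrac\delta2E .
\]

Now let $0<\alpha\le1/2$ and $k\in\alpha\delta E$. The function $G(\zeta)=\tilde u(x_1+k+\zeta)-\tilde u(x_1+\zeta)$ satisfies $|G|\le C\alpha\Theta$ and $\|D^2G\|\le2$ on $\bar B_h$. If $h=\sqrt\Theta$, a central difference with step $\sqrt{\alpha\Theta}$ gives $|\nabla G(0)|\le C\sqrt{\alpha\Theta}$. If $h<\sqrt\Theta$, then $|\nabla G(0)|\le|k|\le\alpha\rho\le\alpha\sqrt\Theta$. We can therefore fix $\alpha=\alpha(p,\gamma)$ so that on $A_1=x_1+\alpha\delta E$,
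\[
|\tilde u-\tilde u(x_1)|\le\Theta/4,\qquad|\nabla\tilde u-\nabla\tilde u(x_1)|\le\sqrt\Theta/4 .
\]
There are two cases.
\begin{enumerate}
\item $|\tilde u(x_1)|\ge\Theta/2$. Then $\tilde u$ has one sign and modulus at least $\Theta/4$ on $A_1$. By (\ref{eq:avg}), $\delta^p\Theta\le C\kappa$.
\item $|\nabla\tilde u(x_1)|^2\ge\Theta/2$. Let $\omega$ be the unit vector along this gradient, so that $\omega\cdot\nabla\tilde u\ge\sqrt\Theta/4$ on $A_1$. The copy $x_1+\frac{\alpha\delta}2E$ and its translate by $\frac{\alpha\delta}2a\omega$ both lie in $A_1$. The integrals of $\tilde u$ over them differ by at least $c\delta^{p+1}a\sqrt\Theta\,\lambda(E)$. By (\ref{eq:avg}), $\delta^{2p+2}\Theta\le C\kappa^2/a^2$.
\end{enumerate}
As $\delta\le1$, in both cases (\ref{eq:weight}) gives (\ref{eq:claim}).

Finally, (\ref{eq:star}) at the origin gives $|\nabla\tilde u(0)\cdot x|\le C\max_E\Psi$ on $E$. Since $u=\tilde u-\tilde u(0)-\nabla\tilde u(0)\cdot x$, the bound (\ref{eq:claim}) also holds for $|u|+|\nabla u|^2$, and hence for $v$. Multiply by $L$ and add $\tau|x|^2\le e$.
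\qed

\subsection{The Risk of the Learned Metric}\label{sec:upper}

{\bf Proof of Theorem~\ref{th:main}(i):} For integers $i,j\ge0$ consider the ellipsoids, with any center, that lie in $2^{j+1}K\cap B_1$ and have volume at most $2^{-i}\lambda(2^{j+1}K)$. Apply (\ref{eq:vc}) to them, with $\pi=M\lambda(2^{j+1}K)$, $\pi'=2^{-i}\pi$, and $x+i+j$ in place of $x$. Let $Z$ be the least $x\ge1$ for which all these inequalities hold. A union bound gives $\Pr(Z>x)\le3e^{-x}$.

Let $\nu(E)=\sup_A|P_n(A)-P(A)|/\lambda(E)$, over the copies of $E$, so that $|\hat d-d|\le\nu$. Suppose $E\in{\cal E}$ and $E\subset2^jK$, and write $\sigma=\sigma(E)$. Choose $i$ with $2^{-i-1}<\lambda(E)/\lambda(2^jK)\le2^{-i}$. The copies of $E$ belong to the class $(i,j)$, for which $\pi'\le CM\lambda(E)$. Hence
\[
\nu(E)\le C(\sigma+\sigma^2/M)(Z+i+j).
\]
By (\ref{eq:eps}), $\lambda(K)/\lambda(E)=\sigma^2/\eps^2$, so $i\le jp+2\sigma/\eps$. Using $\eps\le CM$ we get
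\begin{equation}\label{eq:noise}
\nu(E)\le C\sigma\,(1+\sigma/\eps)^2\,(Z+j)\qquad\mbox{for all } E\in{\cal E},\ E\subset2^jK .
\end{equation}

Let $2E^*$ be the John ellipsoid of $K$. By (\ref{eq:V}), (\ref{eq:eps}) and (\ref{eq:facts}), each of $d(E^*)$, $\sigma(E^*)$ and $\tau b(E^*)^2$ is at most $C\eps$, and $La(E^*)^2\ge c\eps$. So (\ref{eq:noise}) gives $\hat T(E^*)\le C\eps Z^2$. Writing $\hat T=\hat T(\hat E)$ and $\hat e=\hat e(\hat E)$, we conclude that
\begin{equation}\label{eq:That}
\sigma(\hat E)\le\hat e\le\hat T\le C\eps Z^2 .
\end{equation}

Now let $j\ge0$ be the least integer with $\hat E\subset2^jK$. By (\ref{eq:noise}) and (\ref{eq:That}), both $\nu(\hat E)$ and $d(\hat E)+\tau b(\hat E)^2$ are at most $C\hat eZ^5(1+j)$. Lemma~\ref{lm:flat} gives
\[
\hat E\subset K_t,\qquad t=C\hat TZ^{10}(1+j)^2\le C\eps Z^{12}(1+j)^2 .
\]
Since $K_{k\eps}\subset kK$ and $j$ is least, $2^j\le CZ^{12}(1+j)^2$. The left side is exponential in $j$ and the right side is only quadratic. Therefore
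\begin{equation}\label{eq:j}
2^j\le CZ^{24},\qquad 1+j\le CZ .
\end{equation}
The average of $\ell_0$ over $\hat E$ is $f(0)$, and $|f-\ell_0|\le Ct$ on $K_t$. Thus
\begin{equation}\label{eq:error}
|\hat f-f(0)|\le\nu(\hat E)+Ct\le C\hat TZ^{12}\le C\eps Z^{14}.
\end{equation}
Part (i) follows from (\ref{eq:That}), (\ref{eq:error}) and the tail bound for $Z$.
\qed

\subsection{No Estimator Does Better}

{\bf Proof of Theorem~\ref{th:main}(ii):} For the upper bound let $g\in{\cal G}$ and $D=|g(0)-f(0)|$. If $D\le\eps$, answer $f(0)$. Otherwise answer $f(0)$ when $|\hat f-f(0)|\le D/2$ and $\hat T\le\sqrt{D\eps}$, and answer $g(0)$ in all other cases. Under $f$ use (\ref{eq:That}) and (\ref{eq:error}). Under $g$ use $|\hat f-g(0)|\le C\hat TZ^{12}$, with the variable $Z$ that belongs to $g$. In both cases a wrong answer forces $Z\ge c(D/\eps)^{1/24}$, which has probability at most $C\eps^2/D^2$. Hence ${\cal R}_n(f)\le C\eps^2$.

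For the lower bound we need an alternative inside ${\cal G}$. A bump added directly to $f$ could push an eigenvalue into the gap. We instead perturb $v$, keeping it convex, and then undo Lemma~\ref{lm:convex}.

{\em The perturbation.} Under Assumption~\ref{as:room} every eigenvalue of $D^2u$ has modulus at least $\tau/(4L)$. So (\ref{eq:hessv}) gives $V\le CLv$ on $B_{1/\rho}$. Apply Lemma~\ref{lm:section} to $W=Lv$, with $t=\eps$ and $r=1/(2\rho)\ge2+2s$. On $\Sigma/p$ we have $V(\pm w)\le C\eps$ and $|w|\le r$. By convexity, $\Sigma\subset CK$.

Put $\delta=\sqrt{\eps/L}\le C$ and
\[
q(w)=\frac{Lv(w)-\theta\cdot w}{\eps},\qquad\phi=\delta^2(1-q)_+^3 .
\]
On $\bar B_r$ we have $q\ge-p$ and $\|D^2q\|\le\delta^{-2}$, and $\Sigma=\{q\le1\}$. A step of length $\min(1,\delta)$ against the gradient shows that $|\nabla q|\le C/\delta$ on $\Sigma\cap\bar B_{r-1}$. Thus on $\bar B_{r-1}$ the ${\cal C}^2$ function $\phi$ vanishes off $\Sigma$, and
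\[
\phi(0)=\delta^2,\qquad0\le\phi\le C\delta^2,\qquad|\nabla\phi|\le C\delta,\qquad\|D^2\phi\|\le C .
\]
Moreover $D^2\phi\ge-3(p+1)^2D^2v$. So $v_\eta=v+\eta\phi$ is convex for small $\eta>0$. Here and below, how small $\eta$ must be depends only on $p$ and $\gamma$.

{\em Going back.} For $x\in B_1$ and small $\eta$, the map $w\mapsto\Pi(x+s\eta\nabla\phi(w))$ is a contraction of $\bar B_{r-1}$ into its interior. Its fixed point $w=w(x)$ is ${\cal C}^1$ in $x$. Put $k=\eta\nabla\phi(w)$ and $x'=x+sk$. Then $|x'|<2$, so $Q(w)=x'$ and $x=w-s\nabla v_\eta(w)$. Define on $B_1$
\[
u_\eta(x)=v_\eta(w)-\frac s2|\nabla v_\eta(w)|^2,\qquad g=f+2L(u_\eta-u).
\]
As in Lemma~\ref{lm:convex}, $\nabla u_\eta(x)=\nabla v_\eta(w)$ and
\[
D^2u_\eta(x)=N(I-sN)^{-1},\qquad N=D^2v_\eta(w).
\]
The same formula with $N_0=D^2v(w)$ gives $D^2u(x')$. Since $\|(I-sN_0)^{-1}\|\le1+s$, we have $\|D^2u_\eta(x)-D^2u(x')\|\le C\eta$. Also $N\ge0$, so $D^2u_\eta$ has no eigenvalue in $(-1/s,0)$. For small $\eta$ the nonnegative eigenvalues of $D^2u(x')$ therefore stay nonnegative, and the others move by at most $C\eta$. It follows that $D^2g=2LD^2u_\eta-\tau I$ has norm at most $L$ and no eigenvalue in $(-\gamma L,-\tau)$.

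{\em The size of the change.} With $y=\nabla u(x')=\nabla v(w)$,
\[
u_\eta(x)=u(x')-sy\cdot k+\eta\phi(w)-\frac s2|k|^2,\qquad
|u(x)-u(x')+sy\cdot k|\le\frac{s^2}2|k|^2 .
\]
Hence $|u_\eta(x)-u(x)-\eta\phi(w)|\le s^2|k|^2\le C\eta^2\delta^2$. At $x=0$ we have $|w|\le C\eta\delta$, so $\phi(w)\ge(1-C\eta)\delta^2$. For small $\eta$ this gives
\[
g(0)-f(0)\ge\eta\eps,\qquad|g-f|\le C\eta\eps\le M/4 .
\]
In particular $0\le g\le M$ on $B_1$. Furthermore $g(x)=f(x)$ unless $w\in\Sigma$, and the map $w\mapsto w-s\nabla v_\eta(w)$ is $C$-Lipschitz. So in $B_1$ the two functions differ on a set of volume at most $C\lambda(K)$. By (\ref{eq:eps}),
\[
J=\int_{B_1}\frac{(g-f)^2}{f}\le\frac{C\eta^2\eps^2\lambda(K)}{M}=\frac{C\eta^2}n .
\]
Let $m=\int_{B_1}(g-f)$. Then $|m|\le P(B_1)\le1/2$ and $m^2\le J/2$. Outside $B_1$ put $g=(1-m/P(B_1^c))f$. Now $g$ is a density in ${\cal G}$ and $\int(g-f)^2/f\le2J$. Fix $\eta$ so that $2nJ\le1/2$. Le Cam's bound gives ${\cal R}_n(f)\ge\eta^2\eps^2/16$.
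\qed

\section{Efficiency Relative to a Known Hessian}

We now compare (\ref{eq:best}) with (\ref{eq:old}). Put
\[
\Delta(t)=\sup_{x\in B_1}\det\left(I+\frac{|H(x)|+\tau I}{t}\right),\qquad
r_n=\left(\frac{M|\det H(0)|^{1/2}}{n}\right)^{2/(p+4)} .
\]

\begin{theorem}\label{th:det}
Let $f\in{\cal G}$.
\begin{enumerate}
\item[(i)] If $nt^2\ge M\Delta(t)^{1/2}$, then $\eps_n(f)\le Ct$.
\item[(ii)] If $\tau=0$ and $H(0)$ is nonsingular, then for $n\ge n_0(f)$ we have $\eps_n(f)\asymp r_n$, and $K$ lies between $c$ and $C$ times $\{x:x^T|H(0)|x\le r_n\}$.
\end{enumerate}
\end{theorem}
{\bf Proof:} (i) We use Alexandrov's gradient image argument. Apply Lemma~\ref{lm:section} on $\bar B_{1/2}$ to $W=V+(p+1)t|w|^2/\rho^2$. Then $\Sigma\subset\bar B_\rho$, so $W=t+\theta\cdot w$ on the boundary of $\Sigma$. Also $\Sigma\subset p(p+1)K_t$, so $\Sigma$ lies in a centered ellipsoid $F$ with $\lambda(F)\le C\lambda(K_t)$.

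If $\zeta\cdot w<t$ on $F$, the function $W-(\theta+\zeta)\cdot w$ is positive on the boundary of $\Sigma$ and zero at the origin. It has an interior minimum, so $\theta+\zeta\in\nabla W(\Sigma)$. These $\zeta$ fill a volume $ct^p/\lambda(F)$. The area formula and (\ref{eq:hessv}) give
\[
\frac{ct^p}{\lambda(K_t)}\le\int_\Sigma\det D^2W\le C\lambda(K_t)\,t^p\Delta(t).
\]
So $\lambda(K_t)\ge c\Delta(t)^{-1/2}\ge cM/(nt^2)$. By (\ref{eq:eps}), $\eps\le Ct$.

(ii) By (\ref{eq:hessv}), $V(x)\asymp x^T|H(0)|x$ near $0$. Since $V$ is convex, $K_t$ is comparable to $\{x^T|H(0)|x\le t\}$ for small $t$. Now solve (\ref{eq:eps}).
\qed

\medskip
So, under Assumption~\ref{as:room}, the local risk at a nonsingular saddle obeys the same determinant law as at a peak. The infinite efficiency found at saddles in \cite{rod} holds at the fixed density, but no estimator can also have it at the alternatives built above. Still, we need not give up the gain at the fixed density.

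\begin{theorem}\label{th:sharp}
Let $\tau=0$ and $\eta>0$. There are $\Lambda=\Lambda(p,\gamma,\eta)$ and a choice of $\hat E$ satisfying (\ref{eq:select}) such that, for every fixed $f\in{\cal G}$ with $f(0)>0$ and $H(0)$ nonsingular,
\[
\limsup_{n\to\infty}r_n^{-2}\,\Ex|\hat f-f(0)|^2\le A^*+\eta .
\]
Here $A^*r_n^2$ is the asymptotic MSE of the uniform kernel with the best norm and bandwidth of \cite{rod}. In particular $A^*=0$ when $H(0)$ is indefinite.
\end{theorem}
{\bf Proof:} Write $H=H(0)=H_+-H_-$ for the positive and negative parts, and let $m$ be the rank of $H_+$. Up to scale, the metric of \cite{rod} is $\Gamma=|H|$ in the definite case and $\Gamma=H_+/(p-m)+H_-/m$ otherwise. Let $E_n=\{x^T\Gamma x\le\mu r_n\}$. By Taylor's formula and the central limit theorem, the error of the uniform kernel on $E_n$, divided by $r_n$, has a normal limit with second moment
\[
A(\mu)=\alpha_1\mu^{-p/2}+\alpha_2\mu^2,
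\]
where
\[
\alpha_1=\frac{f(0)}{M\lambda(B_1)}\sqrt{\frac{\det\Gamma}{|\det H|}},\qquad
\alpha_2=\left(\frac{{\rm tr}\,\Gamma^{-1}H}{2(p+2)}\right)^2 .
\]
We have $A^*=\inf_\mu A(\mu)$. Now $\alpha_1\le C$, and $\alpha_2$ is either $0$ or $p^2/(2p+4)^2$. So there is $\mu_0=\mu_0(p,\eta)$ such that the minimizer $\mu$ of $A$ over $[1/\mu_0,\mu_0]$ has $A(\mu)\le A^*+\eta/2$. This minimizer is continuous in $f(0)$ and $H$.

Estimate $f(0)$ and $H$ consistently, with a smooth compactly supported kernel and a bandwidth $h_n\to0$ such that $nh_n^{p+4}\to\infty$. Let $\tilde E$ be the resulting plug-in version of $E_n$, as in \cite{wood,abr}. For some $\delta_n\to0$, with probability tending to one, $(1-\delta_n)E_n\subset\tilde E\subset(1+\delta_n)E_n$. Apply (\ref{eq:vc}) to the parts of ellipsoids that lie in this shell, with $\pi=\pi'=C\delta_nM\lambda(E_n)$. The shell contributes $o_P(r_n\lambda(E_n))$ to $P_n-P$. The bias changes by $o_P(r_n)$. So the error on $\tilde E$ has the same normal limit as on $E_n$.

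Let $\hat E_0$ satisfy (\ref{eq:select}) with the factor $2$. Take $\hat E=\tilde E$ if $\tilde E$ is defined, belongs to ${\cal E}$ and satisfies (\ref{eq:select}) with the factor $\Lambda$. Otherwise take $\hat E=\hat E_0$. By Theorem~\ref{th:det}(ii), Taylor's formula and (\ref{eq:noise}), $\hat T(\tilde E)\le C_\eta\eps Z^2$ with probability tending to one. By (\ref{eq:j}) for $\hat E_0$,
\[
\inf_E\hat T(E)\ge\sigma(\hat E_0)/2\ge2^{-jp/2-1}\eps\ge c\,\eps Z^{-12p}.
\]
These constants do not depend on $\Lambda$. So $\tilde E$ is rejected with probability at most $\Pr(C_\eta Z^{12p+2}>\Lambda)+o(1)$. By Cauchy--Schwarz and the fourth moment bound for $\hat E_0$, rejection contributes at most $\eta/2$ to the limit once $\Lambda$ is large. For this $\Lambda$, Theorem~\ref{th:main}(i) makes $r_n^{-2}|\hat f-f(0)|^2$ uniformly integrable. Hence acceptance contributes at most $A(\mu)$.
\qed

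\section{Examples: Singular Hessians}

In both examples $f(z)>0$, the window is chosen as in Section~\ref{sec:dens}, and $n\to\infty$. Constants may now depend on $f$. By Theorem~\ref{th:main}, $\hat f$ attains each rate.

{\em Degenerate saddles.} Suppose that near $0$, in unknown orthonormal coordinates,
\[
f(x)=f(0)+\sum_{j\le m}\pm x_j^2+\sum_{j>m}|x_j|^{q_j},\qquad m\ge1,\quad q_j>2 .
\]
The negative eigenvalues stay away from zero, so Assumption~\ref{as:room} holds with $\tau=0$. The gradient term of $\Phi$ controls the first sum, and hence $\Phi\asymp\sum_{j\le m}x_j^2+\sum_{j>m}|x_j|^{q_j}$. From (\ref{eq:eps}),
\[
{\cal R}_n(f)\asymp n^{-2/(2+\beta)},\qquad\beta=\frac m2+\sum_{j>m}\frac1{q_j}.
\]
For $x_1^2-x_2^2+x_3^4$ this is $n^{-8/13}$, against $n^{-4/7}$ at a nonsingular point. The exponent cannot be read from $H(0)$, and the estimator is not told the $q_j$.

{\em Constant rank.} If $H$ has rank $r\ge1$ near $0$, then ${\cal R}_n(f)\asymp n^{-4/(r+4)}$. The upper bound is Theorem~\ref{th:det}(i). For the lower bound, $\Phi\ge c|x|^2$ near $0$ on the range of $H(0)$. So for small $t$ the section of $K_t$ by that range has $r$-volume at most $Ct^{r/2}$. By Brunn's theorem \cite{schneider} parallel sections are no larger, and $\lambda(K_t)\le Ct^{r/2}$.

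For $p\ge2$ this covers the densities that are linear in the radius, for which \cite{rod} finds no best metric. Away from the apex their Hessian has rank $p-1$, and the rate is $n^{-4/(p+3)}$. These regions are easier to estimate than the regular ones.

\section{Conclusions}

Under a one-sided spectral gap, the problem of the optimal metric has a finite sample form that covers all signatures and ranks. Its value measures the difficulty of each density for every estimator, and the metric can be learned at the cost of a constant factor.

Several questions remain. The constants in Theorem~\ref{th:main} are not sharp, and they deteriorate as $\gamma\to0$. This matters when the Hessian has eigenvalues of both signs that are far from both the largest and the smallest in modulus, which can happen once $p\ge4$. We have not tried to choose $M$, $L$, $\gamma$, $\tau$ or the window from the data. Nor have we studied how to compute $\hat E$ quickly.

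\begin{thebibliography}{99}

\bibitem{rod} C.~C. Rodr\'{\i}guez, ``Optimal recovery of local truth,'' arXiv:physics/0010063, 2000.

\bibitem{fh} K.~Fukunaga and L.~D. Hostetler, ``Optimization of k-nearest-neighbor density estimates,'' {\em IEEE Trans. Inform. Theory}, {\bf 19}, pp.~320--326, 1973.

\bibitem{ts} G.~R. Terrell and D.~W. Scott, ``Variable kernel density estimation,'' {\em Ann. Statist.}, {\bf 20}, pp.~1236--1265, 1992.

\bibitem{pmn} D.~Panknin, K.-R. M\"uller and S.~Nakajima, ``Optimal sampling density for nonparametric regression,'' arXiv:2105.11990, 2021.

\bibitem{wood} M.~Woodroofe, ``On choosing a delta-sequence,'' {\em Ann. Math. Statist.}, {\bf 41}, pp.~1665--1671, 1970.

\bibitem{abr} I.~S. Abramson, ``Arbitrariness of the pilot estimator in adaptive kernel methods,'' {\em J. Multivariate Anal.}, {\bf 12}, pp.~562--567, 1982.

\bibitem{dl} L.~Devroye and G.~Lugosi, ``Variable kernel estimates: on the impossibility of tuning the parameters,'' in {\em High Dimensional Probability II}, Birkh\"auser, 2000.

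\bibitem{gl} A.~Goldenshluger and O.~Lepski, ``Universal pointwise selection rule in multivariate function estimation,'' {\em Bernoulli}, {\bf 14}, pp.~1150--1190, 2008.

\bibitem{ls} O.~Lepski and N.~Serdyukova, ``Adaptive estimation under single-index constraint in a regression model,'' {\em Ann. Statist.}, {\bf 42}, pp.~1--28, 2014.

\bibitem{ser} N.~Serdyukova, ``Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation,'' arXiv:2610.19208, 2026.

\bibitem{kokot} A.~Kokot, A.~Hemmady, V.~Thiyageswaran and M.~Meila, ``Local EGOP for continuous index learning,'' arXiv:2601.07061, 2026.

\bibitem{wm} Y.~Wu and M.~Maggioni, ``The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality,'' arXiv:2611.20275, 2026.

\bibitem{cl} T.~T. Cai and M.~G. Low, ``A framework for estimation of convex functions,'' {\em Statistica Sinica}, {\bf 25}, pp.~423--456, 2015.

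\bibitem{dms} A.~Datta, S.~Mukherjee and B.~Sen, ``Optimal confidence bands for shape-restricted regression in multidimensions,'' arXiv:2401.12753, 2024.

\bibitem{cp} P.~L. Combettes and T.~Pennanen, ``Proximal methods for cohypomonotone operators,'' {\em SIAM J. Control Optim.}, {\bf 43}, pp.~731--742, 2004.

\bibitem{glwm} B.~Grimmer, H.~Lu, P.~Worah and V.~Mirrokni, ``The landscape of the proximal point method for nonconvex-nonconcave minimax optimization,'' arXiv:2006.08667, 2020.

\bibitem{schneider} R.~Schneider, {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{tsy} A.~B. Tsybakov, {\em Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{cck} V.~Chernozhukov, D.~Chetverikov and K.~Kato, ``Gaussian approximation of suprema of empirical processes,'' {\em Ann. Statist.}, {\bf 42}, pp.~1564--1597, 2014.

\bibitem{bous} O.~Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' {\em C. R. Math. Acad. Sci. Paris}, {\bf 334}, pp.~495--500, 2002.

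\bibitem{caf} L.~A. Caffarelli, ``Boundary regularity of maps with convex potentials,'' {\em Comm. Pure Appl. Math.}, {\bf 45}, pp.~1141--1151, 1992.

\bibitem{john} F.~John, ``On quasi-isometric mappings, I,'' {\em Comm. Pure Appl. Math.}, {\bf 21}, pp.~77--110, 1968.

\end{thebibliography}

\end{document}
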